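# Sharp Generalization Bounds for Fisher Linear Discriminant Based on Markov Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fisher linear discriminant (FLD) is a linear classifier that can be computed by least squares. Zou *et al.* bounded its sample error by a quantity of order $m^{-1/8}$ for $m$ uniformly ergodic Markov chain (u.e.M.c.) samples with bounded inputs and weights. Later fast rates for dependent data involve logarithmic factors, burn-in conditions, or restrictions on the inputs. In this paper we determine the worst-case sample error of FLD up to an absolute constant, jointly in the sample size, dimension $h$, mixing time $\tau$, norm bounds, and confidence level. The output is clipped to $[-1,1]$, which does not change the classifier. For stationary chains, the expected sample error is $O(\tau h/m)$ with no assumption on the inputs or weights. We also prove that FLD with a truncated loss attains the minimax rate $\tau(h+\ln(1/\eta))/m$ with probability $1-\eta$, from any initial state and without knowing $\tau$ or $\eta$.**

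***Index Terms*— Fisher linear discriminant (FLD), generalization bound, minimax rate, mixing time, uniformly ergodic Markov chain.**

## I. Introduction

Training samples collected over time, or selected by a Markov sampler, are not independent. Zou *et al.* [1] studied the effect of this dependence on FLD. They obtained a sample error of order $m^{-1/8}$ for u.e.M.c. samples and left fast rates as an open problem.

Fast rates for dependent data are known in related settings. Alquier and Wintenberger [2] analyzed a Gibbs estimator for uniformly mixing sequences. Agarwal and Duchi [3] studied online algorithms with mixing data. Nagaraj *et al.* [4] proved a lower bound of order $\tau h/m$ for agnostic least squares with Markov data, and matched it up to logarithms under boundedness and conditioning assumptions. Ziemann *et al.* [5] obtained sharp leading terms for empirical risk minimization (ERM), under a norm comparison condition and after a burn-in.

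More is known for independent and identically distributed (i.i.d.) samples. Let the weights and inputs have norms at most $a$ and $b$. Shamir [6] conjectured that ERM attains the rate $(h+a^2b^2)/m$, and Vaškevičius and Zhivotovskiy [7] disproved this. Forster and Warmuth [8] obtained the expected rate $h/m$ for arbitrary inputs with a nonlinear predictor. Mourtada *et al.* [9] proved the same for clipped unconstrained least squares, and showed that this estimator can nevertheless fail with constant probability. High-probability bounds for other estimators, with logarithmic factors, were given in [9] and by van der Hoeven *et al.* [10].

The leave-one-out proofs in [8] and [9] need exchangeable samples. Thinning a chain until it is nearly independent changes the estimator, requires knowledge of $\tau$, and costs a logarithm. This raises the question of the exact rate of FLD trained on the whole trajectory. We prove that, for $h\ge2$, $ab\geq1$ and small $\eta$, the worst-case sample error of clipped FLD at confidence $1-\eta$ has order

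$$\min\left\{1,\ \min\Big\{\frac{\tau h}{m},\,ab\sqrt{\frac{\tau}{m}}\Big\}+\frac{a^2b^2\,\tau\ln(1/\eta)}{m}\right\}.$$

The minimax rate over all learning algorithms is the same expression without the factor $a^2b^2$ in the last term.

Section II fixes the notation. Section III states the bounds. Section IV applies them to Markov sampling and compares them with earlier work. Section V concludes, and the appendices contain the proofs.

## II. Preliminaries

### A. Uniformly Ergodic Markov Chains

Let $0<b\le\infty$, and let $\mathcal Z$ be a Borel set of pairs $z=(\mathbf x,y)\in\mathbb R^h\times[-1,1]$ with $\|\mathbf x\|\le b$ in the Euclidean norm. The samples $\mathbf z=\{z_i\}_{i=1}^m$ form a Markov chain on $\mathcal Z$ with kernel $P$ and stationary distribution $\rho$. We write $\|\nu_1-\nu_2\|_{TV}=\sup_A|\nu_1(A)-\nu_2(A)|$.

*Definition 1:* The chain is uniformly ergodic if, for some $\gamma\ge1$ and $\rho_1\in(0,1)$, we have $\|P^t(\cdot|z)-\rho\|_{TV}\le\gamma\rho_1^t$ for all $z$ and $t\geq 1$. Its mixing time is

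$$\tau=\min\Big\{t\ge1:\sup_z\|P^t(\cdot|z)-\rho\|_{TV}\le\tfrac14\Big\}\le\left\lceil\frac{\ln(4\gamma)}{\ln(1/\rho_1)}\right\rceil .$$

We do not assume reversibility. The law of $z_1$ is arbitrary unless the chain is said to be stationary. We write $\rho g=\int g\,d\rho$ and $\rho_mg=\frac1m\sum_{i=1}^mg(z_i)$. The letters $C$ and $c$ denote positive absolute constants.

### B. Fisher Linear Discriminant (FLD)

For two classes with labels $\pm1$, Fisher's direction is proportional to the least-squares direction (see [1, Lemma 1]). An intercept can be included as a constant coordinate of $\mathbf x$. Following [1], for $0<a\le\infty$ we set

$$\mathcal H=\{\mathbf x\mapsto\mathbf w^\top\mathbf x:\|\mathbf w\|\le a\},\qquad f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m(f(\mathbf x_i)-y_i)^2 .$$

Ties may be broken by any measurable rule. Let $\mathcal E(f)=\int(f(\mathbf x)-y)^2d\rho$. Let $f_\rho$ be the regression function, and let $f_{\mathcal H}$ minimize $\mathcal E$ over $\mathcal H$. The sample error of $f$ is $\mathcal E(f)-\mathcal E(f_{\mathcal H})$, and the approximation error is $A_{\mathcal H,\rho}=\mathcal E(f_{\mathcal H})-\mathcal E(f_\rho)$.

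The clipped version of $f$ is $\bar f=\max\{-1,\min\{1,f\}\}$.

*Remark 1:* The functions $f$ and $\bar f$ have the same sign, so they define the same classifier. The case $a=\infty$, which [1] excludes, is Fisher's original unconstrained criterion.

## III. Bounds of Generalization Ability

Put

$$\varepsilon(m)=\min\Big\{\frac{\tau h}{m},\ ab\sqrt{\frac\tau m}\Big\},\qquad M=\sup_{z\in\mathcal Z}|f_{\mathcal H}(\mathbf x)|\le ab .$$

All results hold for every $m\ge1$. Our main result is the following.

***Theorem 1:*** Let $\{z_i\}_{i=1}^m$ be u.e.M.c. samples, and let $a,b\in(0,\infty]$.

(i) For $0<\eta<1$, with probability at least $1-\eta$,

$$\mathcal E(\bar f_{\mathbf z})-\mathcal E(f_\rho)\le C\left[\varepsilon(m)+\frac{(1+M)^2\tau\ln(2/\eta)}{m}\right]+A_{\mathcal H,\rho}.$$

(ii) If the chain is stationary, then, even when $M=\infty$,

$$\mathrm E\,\mathcal E(\bar f_{\mathbf z})-\mathcal E(f_\rho)\le C\Big[\varepsilon(m)+\frac\tau m\Big]+A_{\mathcal H,\rho}.$$

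*Remark 2:* The effective number of observations is $m/\tau$, whereas in [1] it has order $\sqrt m$. The term $\tau h/m$ carries no logarithm and no factor depending on $a$, $b$, or the distribution of $\mathbf x$.

Rescaling gives a bound for the unclipped quantity studied in [1, Theorem 1]. It replaces $m^{-1/8}$ by $m^{-1}$, and by $m^{-1/2}$ uniformly in the dimension.

***Corollary 1:*** If $a,b<\infty$, then with probability at least $1-\eta$,

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le C(1+ab)^2\left[\min\Big\{\frac{\tau h}m,\sqrt{\frac\tau m}\Big\}+\frac{\tau\ln(2/\eta)}m\right]+A_{\mathcal H,\rho}.$$

The factor $(1+M)^2$ in Theorem 1 comes from rare samples with large residuals. It disappears if the training loss is truncated at an absolute level. Let $K=10^5$ and

$$g_{\mathbf z}\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m\min\{(f(\mathbf x_i)-y_i)^2,K^2\}.$$

A minimizer exists because the objective is a minimum of finitely many least-squares objectives.

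***Theorem 2:*** Let $\{z_i\}_{i=1}^m$ be u.e.M.c. samples, and let $a,b\in(0,\infty]$. For $0<\eta<1$, with probability at least $1-\eta$,

$$\mathcal E(\bar g_{\mathbf z})-\mathcal E(f_\rho)\le C\left[\varepsilon(m)+\frac{\tau\ln(2/\eta)}m\right]+A_{\mathcal H,\rho}.$$

A clipped function has error at most $4$. The next theorem therefore shows that Theorem 2 is minimax optimal, and that Theorem 1(i), with $M$ replaced by $ab$, is sharp for FLD.

***Theorem 3:*** Let $1\le ab<\infty$, $0<\eta\le10^{-8}$, and let $\tau$ be a positive integer. Let $\mathcal M$ be the family of stationary u.e.M.c. with mixing time at most $\tau$, $y\in\{-1,1\}$, $\|\mathbf x\|\le b$, and $\mathrm E\mathbf x=0$.

(i) For every learning algorithm, with output $\hat f$ not necessarily linear, there is a chain in $\mathcal M$ with $f_\rho\in\mathcal H$ such that, with probability at least $\eta$,

$$\mathcal E(\hat f)-\mathcal E(f_{\mathcal H})\ge c\min\Big\{1,\ \varepsilon(m)+\frac{\tau\ln(1/\eta)}m\Big\}.$$

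(ii) If $h\ge2$, there is a chain in $\mathcal M$ such that, with probability at least $\eta$,

$$\mathcal E(\bar f_{\mathbf z})-\mathcal E(f_{\mathcal H})\ge c\min\Big\{1,\ \varepsilon(m)+\frac{a^2b^2\tau\ln(1/\eta)}m\Big\}.$$

Finally, we consider regularized FLD. For $\lambda>0$, let $f_{\mathbf z,\lambda}$ be the linear function whose weight vector minimizes $\rho_m(\mathbf w^\top\mathbf x-y)^2+\lambda\|\mathbf w\|^2$ over $\mathbb R^h$.

***Theorem 4:*** Let $\{z_i\}_{i=1}^m$ be u.e.M.c. samples. Fix $\tilde f(\mathbf x)=\tilde{\mathbf w}^\top\mathbf x$, and put $\tilde D(\lambda)=\mathcal E(\tilde f)-\mathcal E(f_\rho)+\lambda\|\tilde{\mathbf w}\|^2$ and $\tilde M=\sup_{\mathcal Z}|\tilde f|$. With probability at least $1-\eta$,

$$\mathcal E(\bar f_{\mathbf z,\lambda})-\mathcal E(f_\rho)\le\frac{C\tau}m\left[\min\Big\{h,\frac{b^2}\lambda\Big\}+(1+\tilde M)^2\ln\frac2\eta\right]+\tilde D(\lambda).$$

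The upper bounds are proved in Appendix B, and Theorem 3 in Appendix C.

## IV. Markov Sampling and Discussion

### A. Markov Sampling Algorithm

The sampler of [1] uses a preliminary model $f_0$ and the weights $\omega(z)=e^{-(f_0(\mathbf x)-y)^2}$. It proposes $z'$ uniformly from a dataset of size $N$ and accepts it with probability $\min\{1,\omega(z')/\omega(z)\}\ge\omega(z')$. We condition on $f_0$ and take a fixed number of samples, without the class-balancing stopping rule.

Whether rejected steps are recorded or skipped, $P(z'|z)\ge\omega(z')/N$. By Jensen's inequality this minorant has mass at least $e^{-\ell_0}$, where $\ell_0$ is the mean squared error of $f_0$ on the dataset. Doeblin's coupling then gives $\tau\le\lceil e^{\ell_0}\ln4\rceil$.

Hence, if $f_0$ is no worse than the zero function, our upper bounds hold with $\tau\le4$ for every $N$. They measure the error under the stationary distribution of the sampler, which is in general not uniform on the dataset.

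### B. Discussion

First, the bounds for dependent data in [2]–[4] require bounded inputs and lose logarithmic factors, and the estimators of [2] and [4] are tuned with mixing information. Theorems 1(ii) and 2 have none of these restrictions. The bound of [5] adapts to the noise variance and can be smaller than ours for a particular chain. Its burn-in depends on a norm comparison constant, however, so it does not give a rate uniform over input distributions.

Second, Theorem 1 also adds to the i.i.d. theory, where $\tau=1$. Part (i) shows that the rate conjectured in [6], which fails for $f_{\mathbf z}$ by [7], holds for $\bar f_{\mathbf z}$ with an exponential tail. Together with Theorem 3(ii), it identifies the exact order of the deviation failure discovered in [9]. For bounded labels, part (ii) extends [9, Theorem 1] to constrained ERM and Markov samples. Theorem 2 avoids the factor $\ln(m/h)$ of [9, Theorem C], although that result also covers heavy-tailed responses.

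Third, our proofs build on several known ideas:

- PAC-Bayesian bounds with Gaussian perturbations [11], [12], and priors built from part of the sample [13];
- the bound on the sum of leverage scores, as used in [8], [9];
- the negative quadratic term in the ERM inequality [14].

The additional device is a prior whose precision matrix is the Gram matrix of a Poisson sample. The posterior centered at $\mathbf v$ deletes the Poisson points at which $|\mathbf v^\top\mathbf x|>1$. Its divergence is then controlled by a *truncated* second moment, so covering numbers and moment assumptions are not needed.

## V. Conclusion

We have determined the worst-case sample error of clipped FLD with u.e.M.c. samples, and the corresponding minimax rate, up to absolute constants. This answers the question on fast rates raised in [1].

The results are theoretical, and the constants have not been optimized: the proof gives $C$ of order $10^{12}$. The objective defining $g_{\mathbf z}$ is nonconvex, and we do not give an efficient algorithm for it. Practical constants and an extension to $V$-geometrically ergodic chains are left open.

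## Appendix A

This appendix develops the tools. Throughout, $n=m/(4\tau)$ and $Q=P^{4\tau}$. The residue classes of the indices modulo $4\tau$ split the sample into $4\tau$ chains with kernel $Q$, each of length at most $\lceil n\rceil$. We call these chains *skeletons*.

Lemmas 1 and 2 are versions of known facts. See [15] for the relation between mixing and minorization, and [16], [17] for the operator method. We include proofs to fix the constants.

***Lemma 1:*** There are a probability measure $\nu$ and a Markov kernel $R$ with $Q(\cdot|z)=\frac34\nu+\frac14R(\cdot|z)$ for all $z$. Consequently,

$$\rho=\tfrac34\nu+\tfrac14\rho R=\sum_{k\ge0}\tfrac34\,4^{-k}\,\nu R^k .\tag{1}$$

*Proof:* Take a jointly measurable density of the $\rho$-absolutely continuous part of $P^\tau(\cdot|z)$, and let $k(z,\cdot)$ be its minimum with $1$. Then $\int(1-k(z,z'))\rho(dz')\le1/4$. Since $k(z,z')k(z',z'')\ge k(z',z'')-(1-k(z,z'))$,

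$$P^{2\tau}(dz''|z)\ge\Big[\int k(z',z'')\rho(dz')-\tfrac14\Big]_+\rho(dz'').$$

The right side does not depend on $z$ and has mass at least $1/2$. Thus $P^{2\tau}=\frac12\nu_0+\frac12R_0$ for a probability measure $\nu_0$ and a Markov kernel $R_0$. Squaring gives $Q=\frac12\nu_0+\frac14\nu_0R_0+\frac14R_0^2$. Equation (1) follows from $\rho Q=\rho$ by iteration. ∎

***Lemma 2:*** If $|g|\le1/10$, then $\mathrm E\exp\{n(\rho g-\rho_mg-3\rho g^2)\}\le2$.

*Proof:* Put $\sigma^2=\rho g^2$ and $f=\rho g-g-3\sigma^2$. Then $|f|\le1/4$, $\rho f=-3\sigma^2$, and $\rho f^2\le1.09\sigma^2$. In particular, $\rho e^f\le1+\rho f+\rho f^2\le1$.

The function $\theta(t)=e^t/(2-e^t)$ has nonnegative Taylor coefficients, and $\theta(1/4)<1.8$. Hence $\theta(t)\le1+2t+5t^2$ for $|t|\le1/4$, and $\rho\,\theta(f)\le1$.

*Step 1:* We work in $L^2(\rho)$. If $\rho u=0$, then Lemma 1 gives

$$\|Qu\|^2=\mathrm{Var}_\rho(\tfrac14Ru)\le\tfrac1{16}\rho R(u^2)\le\tfrac14\|u\|^2 .$$

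Splitting functions into constant and centered parts and applying the Cauchy–Schwarz inequality, we get $|\langle u_1,Qu_2\rangle|\le[u_1][u_2]$, where $[u]^2=\frac12(\rho u)^2+\frac12\rho u^2$. Moreover,

$$\big(\rho(e^{f/2}u)\big)^2\le\rho\,\theta(f)\cdot\rho\big((2-e^f)u^2\big)\le\rho\big((2-e^f)u^2\big).$$

So $[e^{f/2}u]\le\|u\|$, and the operator $T=e^{f/2}Qe^{f/2}$ has norm at most $1$.

*Step 2:* Let $U_j(z)=\mathrm E\exp\sum_{i\le j}f(Y_i)$ for a $Q$-chain with $Y_1=z$. Then $\rho U_j=\langle e^{f/2},T^{j-1}e^{f/2}\rangle\le1$. Since $\frac34\nu\le\rho$,

$$U_{j+1}=e^fQU_j\le e^{1/4}\big(1+\tfrac14\sup U_j\big).$$

By induction, $U_j\le2$ everywhere. The exponent in the lemma is the average, over the skeletons, of the sums of $f$ along them. Convexity of the exponential completes the proof. ∎

For the remaining lemmas, fix a measurable map $\xi:\mathcal Z\to\mathbb R^h$ with $\|\xi\|\le b$, and a number $\alpha\ge0$. Put

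$$\psi_{\mathbf v}(z)=\min\{1,(\mathbf v^\top\xi(z))^2\},\qquad d=\min\{h,b^2/\alpha\},$$

with $d=h$ if $\alpha=0$.

We now define the prior and the posteriors, assuming $\alpha>0$. Let $(\Omega,\mu)$ be a measure space with $\mu(\Omega)\le n$, equipped with a measurable map into $\mathcal Z$. Through this map, functions on $\mathcal Z$ are regarded as functions on $\Omega$. For a finite multiset $S$ of points of $\Omega$, set

$$B_S=n\alpha I+\sum_{\omega\in S}\xi(\omega)\xi(\omega)^\top,\qquad q_S=\min\{1,\xi^\top B_S^{-1}\xi\}.$$

Let $I_{\mathbf v}=\{\omega:|\mathbf v^\top\xi(\omega)|\le1\}$. Define a law $\Pi_{\mathbf v}$ on pairs $(S,\mathbf u)$ as follows: $S$ is a Poisson process with intensity $\mu$ restricted to $I_{\mathbf v}$, and, given $S$, $\mathbf u\sim N(\mathbf v,B_S^{-1})$. Write $\mathrm E_{\mathbf v}$ for expectation under $\Pi_{\mathbf v}$. The Donsker–Varadhan inequality states that, for bounded measurable $\Psi$,

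$$\mathrm E_{\mathbf v}\Psi\le\mathrm{KL}(\Pi_{\mathbf v}\|\Pi_0)+\ln\mathrm E_0e^\Psi .\tag{2}$$

***Lemma 3:*** For every $\mathbf v\in\mathbb R^h$:

(a) $\mathrm{KL}(\Pi_{\mathbf v}\|\Pi_0)\le\mu\psi_{\mathbf v}+n\alpha\|\mathbf v\|^2/2$.

(b) $\mathrm E_{\mathbf v}\int_{I_{\mathbf v}}q_S\,d\mu\le2d$.

(c) $\mathrm E_{\mathbf v}\,\mu\psi_{\mathbf u}\le\mu\psi_{\mathbf v}+2d$, and $\mathrm E_{\mathbf v}[\psi_{\mathbf u}(z)\mid S]\ge\psi_{\mathbf v}(z)/2$ for all $z\in\mathcal Z$.

*Proof:* (a) The law of $S$ under $\Pi_{\mathbf v}$ is its law under $\Pi_0$ conditioned on having no point in $I_{\mathbf v}^c$. That event has probability $e^{-\mu(I_{\mathbf v}^c)}$. By the chain rule, the divergence equals

$$\mu(I_{\mathbf v}^c)+\tfrac12\mathrm E_{\mathbf v}\mathbf v^\top B_S\mathbf v=\mu(I_{\mathbf v}^c)+\tfrac12\int_{I_{\mathbf v}}(\mathbf v^\top\xi)^2d\mu+\tfrac{n\alpha}2\|\mathbf v\|^2 .$$

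(b) Let $t=\xi(\omega)^\top B_S^{-1}\xi(\omega)$. The Sherman–Morrison formula gives

$$q_S(\omega)\le\frac{2t}{1+t}=2\,\xi(\omega)^\top B_{S+\omega}^{-1}\xi(\omega).$$

The Mecke formula [18, Theorem 4.1] states that $\int\mathrm E H(\omega,S+\omega)\mu'(d\omega)=\mathrm E\sum_{\omega\in S}H(\omega,S)$ for $H\ge0$ and a Poisson process $S$ with intensity $\mu'$. Therefore

$$\mathrm E_{\mathbf v}\int_{I_{\mathbf v}}q_S\,d\mu\le2\,\mathrm E_{\mathbf v}\mathrm{tr}\big(B_S^{-1}(B_S-n\alpha I)\big)\le2h .$$

The integral is also at most $b^2/\alpha$, because $q_S\le b^2/(n\alpha)$.

(c) On $I_{\mathbf v}$ we have $\mathrm E_{\mathbf v}[\psi_{\mathbf u}\mid S]\le\psi_{\mathbf v}+q_S$, and off $I_{\mathbf v}$ we have $\psi_{\mathbf u}\le1=\psi_{\mathbf v}$. Now (b) gives the first claim. Given $S$, the variable $\mathbf u^\top\xi(z)$ is symmetric about $\mathbf v^\top\xi(z)$. Thus $|\mathbf u^\top\xi(z)|\ge|\mathbf v^\top\xi(z)|$ with probability at least $1/2$, which gives the second claim. ∎

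The next two lemmas are the uniform estimates behind our upper bounds. It suffices to prove them for $\alpha>0$. Indeed, replace $d$ by $h$ and take the smallest $V_i$ for which the stated inequality holds for all $\mathbf v$. This variable is measurable by continuity in $\mathbf v$. As $\alpha\downarrow0$ it increases to the corresponding variable for $\alpha=0$, so monotone convergence applies.

***Lemma 4:*** Let $\kappa\ge2$. Let $F:\mathcal Z\times\mathbb R\to\mathbb R$ be measurable, with $|F(z,t)|\le\min\{1,|t|\}$ and with $\partial_tF(z,\cdot)$ being $2\kappa$-Lipschitz. Put $F_{\mathbf v}(z)=F(z,\mathbf v^\top\xi(z))$. There is a random variable $V_1$ with $\mathrm Ee^{V_1}\le2$ such that, for all $\mathbf v$,

$$(\rho-\rho_m)F_{\mathbf v}\le35\rho\psi_{\mathbf v}+15\alpha\|\mathbf v\|^2+\frac{5\kappa d+30V_1}n .$$

*Proof:* Take $\Omega=\mathcal Z$ and $\mu=n\rho$, and define

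$$p_S=\min\{2,\kappa q_S\},\qquad g=\frac{F_{\mathbf u}-p_S}{30},\qquad\Psi=n(\rho g-\rho_mg-3\rho g^2).$$

Here $|g|\le1/10$, and $\Pi_0$ does not depend on the sample. By Lemma 2 and Fubini's theorem, $V_1=\ln\mathrm E_0e^\Psi$ satisfies $\mathrm Ee^{V_1}\le2$.

Taylor's formula bounds $|\mathrm E_{\mathbf v}[F_{\mathbf u}\mid S]-F_{\mathbf v}|$ by $\kappa\,\xi^\top B_S^{-1}\xi$. This difference is also at most $2$, so it is at most $p_S$. Hence, at every point of $\mathcal Z$,

$$F_{\mathbf v}-2p_S\le30\,\mathrm E_{\mathbf v}[g\mid S]\le F_{\mathbf v}.\tag{3}$$

Let $\Theta=n\rho\psi_{\mathbf v}+\kappa d$. By Lemma 3(b) and (c),

$$n\,\mathrm E_{\mathbf v}\rho p_S\le2\mu(I_{\mathbf v}^c)+2\kappa d\le2\Theta,\qquad n\,\mathrm E_{\mathbf v}\rho\psi_{\mathbf u}\le\Theta .$$

Since $900g^2\le2\psi_{\mathbf u}+4p_S$, we get $3n\,\mathrm E_{\mathbf v}\rho g^2\le\Theta/30$. Using the left side of (3) under $\rho$ and the right side under $\rho_m$, we obtain

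$$30\,\mathrm E_{\mathbf v}\Psi\ge n(\rho-\rho_m)F_{\mathbf v}-5\Theta .$$

By (2) and Lemma 3(a), $\mathrm E_{\mathbf v}\Psi\le n\rho\psi_{\mathbf v}+n\alpha\|\mathbf v\|^2/2+V_1$. Combining the last two inequalities proves the lemma. ∎

***Lemma 5:*** There is a random variable $V_2$ with $\mathrm Ee^{V_2}\le3$ such that, for all $\mathbf v$,

$$\rho\psi_{\mathbf v}\le48\rho_m\psi_{\mathbf v}+12\alpha\|\mathbf v\|^2+\frac{48d+24V_2}n .$$

*Proof:* We treat i.i.d. samples, then one skeleton, then the whole chain.

*Step 1:* Let $z'_1,\dots,z'_N$ be i.i.d. with law $\rho$, where $N\le n$. Take $\Omega=\{1,\dots,N\}$ with counting measure and the map $i\mapsto z_i'$. Define

$$\Psi=\sum_{i\notin S}\big(\tfrac12\rho\psi_{\mathbf u}-\psi_{\mathbf u}(z'_i)\big).$$

Under $\Pi_0$, the multiset $S$ is independent of the $z'_i$. Given $S$, the law of $\mathbf u$ involves only the $z_i'$ with $i\in S$. So, given $(S,\mathbf u)$, the remaining $z'_i$ are still i.i.d. with law $\rho$.

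Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\rho e^{-\psi_{\mathbf u}}\le e^{-\rho\psi_{\mathbf u}/2}$. It follows that $\mathrm E\,\mathrm E_0e^\Psi\le1$.

Under $\Pi_{\mathbf v}$, each index is absent from $S$ with probability at least $1/e$. Lemma 3(c) then gives

$$\mathrm E_{\mathbf v}\Psi\ge\frac N{4e}\rho\psi_{\mathbf v}-\sum_{i\le N}\psi_{\mathbf v}(z'_i)-2d .$$

By (2), Lemma 3(a), and $4e\le12$, the variable

$$U=\sup_{\mathbf v}\Big\{\frac N{12}\rho\psi_{\mathbf v}-2\sum_{i\le N}\psi_{\mathbf v}(z'_i)-\frac{n\alpha}2\|\mathbf v\|^2-2d\Big\}$$

satisfies $\mathrm Ee^U\le1$.

*Step 2:* For a skeleton $Y_1,\dots,Y_J$, put

$$U'=\sup_{\mathbf v}\Big\{\frac J{24}\rho\psi_{\mathbf v}-2\sum_{j\le J}\psi_{\mathbf v}(Y_j)-\frac{n\alpha}2\|\mathbf v\|^2-2d\Big\}.$$

Extend the skeleton indefinitely, and realize it with independent coins that show heads with probability $3/4$. If coin $j$ shows heads, draw $Y_{j+1}$ from $\nu$. Otherwise draw it from $R(\cdot|Y_j)$.

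Let $j_1<j_2<\cdots$ be the times of heads. The segments $(Y_{j_i+1},\dots,Y_{j_{i+1}})$, $i\geq1$, are i.i.d. A segment has length $k+1$ with probability $\frac344^{-k}$, and given this length its last state has law $\nu R^k$. By (1), the states $z'_i=Y_{j_{i+1}}$ are i.i.d. with law $\rho$. This is the principle behind read-once perfect sampling [19].

Let $N=\lfloor J/2\rfloor\le n$. If more than $J/2$ of the first $J$ coins show heads, then $j_{N+1}\le J$, and so $U'\le U+1/24$. By Hoeffding's inequality, the opposite event has probability at most $e^{-J/8}$. Since always $U'\le J/24$,

$$\mathrm Ee^{U'}\le e^{1/24}+e^{J/24-J/8}\le3 .$$

*Step 3:* Let $V_2$ be the average of $U'$ over the $4\tau$ skeletons. Convexity gives $\mathrm Ee^{V_2}\le3$. For every $\mathbf v$,

$$\frac n{24}\rho\psi_{\mathbf v}-2n\rho_m\psi_{\mathbf v}-\frac{n\alpha}2\|\mathbf v\|^2-2d\le V_2,$$

which is the assertion. ∎

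## Appendix B

All the upper bounds follow from one inequality. Recall that $K=10^5$.

***Lemma 6:*** Let $W\subset\mathbb R^h$ be convex, let $\lambda,\alpha\ge0$ and $K\le L\le\infty$, and put $\chi(t)=\min\{t^2,L^2\}$. Suppose that $\hat{\mathbf w}$ minimizes

$$\Phi(\mathbf w)=\rho_m\chi(\mathbf w^\top\mathbf x-y)+\lambda\|\mathbf w\|^2$$

over $W$, and let $f(\mathbf x)=\hat{\mathbf w}^\top\mathbf x$. Fix $\mathbf w_*\in W$ whose residual $r=\mathbf w_*^\top\mathbf x-y$ satisfies $\rho r^2<\infty$, and put $G=\min\{r^2,2L^2\}\mathbf 1\{|r|>7\}$. Then

$$\begin{aligned}\mathcal E(\bar f)-\rho r^2\le{}&\lambda\|\mathbf w_*\|^2+\frac{\alpha-\lambda}4\|\hat{\mathbf w}-\mathbf w_*\|^2\\&+\frac{6K^2(d+V_1^++V_2^+)}n+\frac45\rho_mG-\frac9{10}\rho G,\end{aligned}\tag{4}$$

where $\mathrm Ee^{V_i}\le3$ and $V_i^+=\max\{V_i,0\}$.

*Proof: Step 1:* Define

$$\phi(t)=\begin{cases}t^2,&|t|\le7,\\98-(14-|t|)^2,&7\le|t|\le14,\\98,&|t|\ge14.\end{cases}$$

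Then $\min\{t^2,4\}\le\phi(t)\le\min\{t^2,98\}$, $|\phi'|\le14$, and $\phi'$ is $2$-Lipschitz. We apply Lemmas 4 and 5 with

$$\xi(z)=\mathbf x\,\mathbf 1\{|r|\le7\},\qquad F(z,t)=\frac{\phi(r+Kt)-\phi(r)}{14K},\qquad\kappa=\frac K{14}.$$

These choices do not depend on the sample. Substituting Lemma 5 into Lemma 4 gives, for all $\mathbf v$,

$$(\rho-\rho_m)F_{\mathbf v}\le1680\rho_m\psi_{\mathbf v}+435\alpha\|\mathbf v\|^2+\frac{(5\kappa+1680)d+30V_1+840V_2}n .$$

Take $\mathbf v=(\hat{\mathbf w}-\mathbf w_*)/K$ and multiply by $14K$. Since $14\cdot1680\le K/4$,

$$14K(\rho-\rho_m)F_{\mathbf v}\le\frac{K^2}4\rho_m\psi_{\mathbf v}+\frac\alpha4\|\hat{\mathbf w}-\mathbf w_*\|^2+\frac{6K^2(d+V_1^++V_2^+)}n.\tag{5}$$

*Step 2:* Put $s=(\hat{\mathbf w}-\mathbf w_*)^\top\mathbf x$. Where $|r|\le7$, we have $14KF_{\mathbf v}=\phi(r+s)-r^2$ and $K^2\psi_{\mathbf v}=\min\{s^2,K^2\}$. Where $|r|>7$, both $F_{\mathbf v}$ and $\psi_{\mathbf v}$ vanish.

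Since $|y|\le1$, we have $(\bar f(\mathbf x)-y)^2\le\min\{(r+s)^2,4\}\le\phi(r+s)$. For $|r|>7$, we also have $4-r^2\le-\frac9{10}r^2\le-\frac9{10}G$. Therefore

$$\mathcal E(\bar f)-\rho r^2\le14K\rho F_{\mathbf v}-\tfrac9{10}\rho G.\tag{6}$$

*Step 3:* Put $D=\frac32\chi(r+s)-\frac12\chi(r)-\chi(r+s/2)$. Since $W$ is convex and $\hat{\mathbf w}$ is a minimizer,

$$\tfrac32\Phi(\hat{\mathbf w})-\tfrac12\Phi(\mathbf w_*)-\Phi\big(\tfrac{\hat{\mathbf w}+\mathbf w_*}2\big)\le0 .$$

The penalty contributes $\lambda(\|\hat{\mathbf w}\|^2-\|\mathbf w_*\|^2+\frac14\|\hat{\mathbf w}-\mathbf w_*\|^2)$ to the left side. Hence

$$\rho_mD\le\lambda\|\mathbf w_*\|^2-\tfrac\lambda4\|\hat{\mathbf w}-\mathbf w_*\|^2.\tag{7}$$

We bound $D$ from below in two cases.

- If $|r+s|\le L$, then $D\ge(r+s)^2-r^2+s^2/4\ge-\frac45r^2$.
- If $|r+s|>L$, then $D\ge\frac12L^2-\frac12\chi(r)\ge0$.

Also, $D\ge-\frac32L^2$ always. Thus $D\ge-\frac45G$ where $|r|>7$.

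Where $|r|\le7$, the first case gives $D\ge\phi(r+s)-r^2+s^2/4$, and the second gives $D\ge K^2/2-25\ge98+K^2/4$. Consequently, everywhere on $\mathcal Z$,

$$D\ge14KF_{\mathbf v}+\tfrac{K^2}4\psi_{\mathbf v}-\tfrac45G.\tag{8}$$

Substitute (5) into (6). By (8), $14K\rho_mF_{\mathbf v}+\frac{K^2}4\rho_m\psi_{\mathbf v}\le\rho_mD+\frac45\rho_mG$. Applying (7) now yields (4). ∎

*Proof of Theorem 1:* By Markov's inequality, $V_1^++V_2^+\le2\ln(9/\eta)$ with probability at least $1-2\eta/3$.

Let $\|G\|_\infty=\sup_{\mathcal Z}G$. If $0<\|G\|_\infty<\infty$, apply Lemma 2 to $g=-G/(24\|G\|_\infty)$ and use $G^2\le\|G\|_\infty G$. With probability at least $1-\eta/3$,

$$\rho_mG\le\tfrac98\rho G+\frac{24\|G\|_\infty\ln(6/\eta)}n .$$

This inequality is trivial if $\|G\|_\infty$ is $0$ or $\infty$. So, with probability at least $1-\eta$, the second line of (4) is at most

$$\frac Cn\Big[d+(1+\|G\|_\infty)\ln\frac2\eta\Big].\tag{9}$$

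Now take $W=\{\|\mathbf w\|\le a\}$, $\lambda=0$, $L=\infty$, and let $\mathbf w_*$ represent $f_{\mathcal H}$. Then $\|G\|_\infty\le(1+M)^2$. We use whichever of the following choices gives the smaller bound.

- With $\alpha=0$, the first line of (4) vanishes and $d/n=h/n$.
- With $ab<\infty$ and $\alpha=b/(a\sqrt n)$, the first line is at most $\alpha a^2=ab/\sqrt n$, and $d/n\le ab/\sqrt n$.

Together with (9), this proves (i).

For (ii), take expectations in (4) with the same choices. Stationarity gives $\mathrm E\rho_mG=\rho G\le\mathcal E(f_{\mathcal H})\le1$, so the terms involving $G$ have nonpositive total expectation. Finally, $\mathrm EV_i^+\le\mathrm Ee^{V_i}\le3$. ∎

*Proof of Corollary 1:* Apply Theorem 1(i) to the labels $y/(1+ab)$ and the radius $a/(1+ab)$. The empirical minimizer is $f_{\mathbf z}/(1+ab)$. Every function in the rescaled class is bounded by $1$, so clipping has no effect. Multiply the resulting bound by $(1+ab)^2$. ∎

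*Proof of Theorem 2:* Repeat the proof of Theorem 1(i) with $L=K$. In (9) we now have $\|G\|_\infty\le2K^2$, an absolute constant. ∎

*Proof of Theorem 4:* We may assume $\mathcal E(\tilde f)<\infty$. Use (4) and (9) with $W=\mathbb R^h$, $L=\infty$, $\mathbf w_*=\tilde{\mathbf w}$, and $\alpha=\lambda$. ∎

## Appendix C

*Proof of Theorem 3:* Let $p=1-4^{-1/\tau}$, so that $3/(4\tau)\le p\le2/\tau$. Given $\rho$, consider the stationary chain that at each step draws a fresh state from $\rho$ with probability $p$, and otherwise stays in place. It is uniformly ergodic with mixing time at most $\tau$.

The expected number of draws, including $z_1$, is at most $n_0=1+2m/\tau$. Revealing the times of the draws can only increase the divergence between two trajectory laws. Hence the chains built from $\rho$ and $\rho'$ have divergence at most $n_0\mathrm{KL}(\rho\|\rho')$.

*Step 1 (the term $\varepsilon(m)$):* We use the usual hypercube construction, as in [6]. Let $k\le h$, $0<\beta\le1/2$, and $\sigma\in\{-1,1\}^k$. Let $\mathbf x$ be uniform on $\{\pm b\mathbf e_1,\dots,\pm b\mathbf e_k\}$, and let $y\in\{-1,1\}$ have conditional mean $f_\sigma(\mathbf x)=\frac\beta b\sum_{j\le k}\sigma_jx_j$.

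Then $f_\sigma\in\mathcal H$ whenever $\beta^2k\le a^2b^2$. In that case, the sample error of $\hat f$ is its squared $L^2$ distance to $f_\sigma$. Let $f_{\hat\sigma}$ be a member of the family nearest to $\hat f$. By the triangle inequality, the sample error is at least $\beta^2d_H(\hat\sigma,\sigma)/k$, where $d_H$ is the Hamming distance.

For neighboring sign vectors, the trajectory divergence is at most

$$\frac{n_0\beta}k\ln\frac{1+\beta}{1-\beta}\le\frac{3n_0\beta^2}k .$$

Take $k=\lfloor\min\{h,n_0,ab\sqrt{n_0}\}\rfloor\ge1$ and $\beta^2=k/(6n_0)$, which satisfy the constraints above. By Pinsker's inequality, neighboring trajectory laws have total variation distance at most $1/2$. Assouad's lemma [20, Theorem 2.12] then gives a $\sigma$ with $\mathrm E\,d_H(\hat\sigma,\sigma)\ge k/4$.

Since $d_H\le k$, we have $d_H\ge k/8$ with probability at least $1/7$. On this event the sample error is at least $k/(48n_0)\ge c\min\{1,\varepsilon(m)\}$.

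*Step 2 (the confidence term):* Take $k=1$ and $\beta^2=\min\{1/4,\ \ln(1/(4\eta))/(3n_0)\}$. Any test between two laws with divergence at most $\Delta$ errs under one of them with probability at least $e^{-\Delta}/4$ [20, Theorem 2.2]. So, for one choice of sign, with probability at least $\eta$ the sample error is at least $\beta^2\ge c\min\{1,\tau\ln(1/\eta)/m\}$.

Taking the larger of the bounds in Steps 1 and 2 proves (i).

*Step 3 (a difficult distribution for FLD):* If $ab<32$ or $m<10^3\tau\ln(1/\eta)$, then (ii) follows from (i). Otherwise, by (i) it suffices to prove the lower bound $c\min\{1,a^2b^2\tau\ln(1/\eta)/m\}$. Rescale so that $b=1$, and set

$$j=\lfloor\tfrac14\ln(1/\eta)\rfloor,\qquad\delta^2=\frac{\tau j}m\le\frac1{4000},\qquad T=\min\Big\{\frac a8,\frac1\delta\Big\}\ge4 .$$

Define

$$\mathbf u_1=\frac{\mathbf e_1}T,\qquad\mathbf u_2=\frac{\mathbf e_1}T+\delta\mathbf e_2,\qquad\mathbf u_3=\frac{\mathbf e_1+\mathbf e_2}2 .$$

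Under $\rho$, choose a type $i$ with probabilities $p_3=\delta^2/216$ and $p_1=p_2=(1-p_3)/2$. Choose an independent uniform sign $y$, and put $\mathbf x=y\mathbf u_i$. Let $\Gamma=T/2-1\in[T/4,T/2]$. The weight vector $T\mathbf e_1$ shows that

$$\mathcal E(f_{\mathcal H})\le\Gamma^2\delta^2/216.\tag{10}$$

Let $\hat p_i$ be the empirical frequencies of the types, and consider the event

$$\mathcal B=\{\hat p_1\ge1/4,\ \hat p_2\ge1/4,\ \hat p_3\ge\delta^2\}.$$

We have $\mathbf u_3=c_1\mathbf u_1+c_2\mathbf u_2$, where $c_2=1/(2\delta)$ and $c_1=T/2-c_2\in[-c_2,0]$. As $\mathbf w$ ranges over $\mathbb R^h$, the residuals $r_i=1-\mathbf w^\top\mathbf u_i$ range over the plane $c_1r_1+c_2r_2-r_3=\Gamma$. On $\mathcal B$, the empirical error $\sum_i\hat p_ir_i^2$ has a unique minimizer on this plane, with

$$r_i=\frac{\Gamma c_i}{\hat p_iH}\quad(i=1,2),\qquad H=\frac{c_1^2}{\hat p_1}+\frac{c_2^2}{\hat p_2}+\frac1{\hat p_3}\in\Big[\frac{c_2^2}{\hat p_2},\,12c_2^2\Big].$$

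Hence $\Gamma\delta/6\le r_2\le\delta T\le1$ and $|r_1|\le4\delta T$.

These residuals are attained by $\mathbf w=T(1-r_1)\mathbf e_1+\delta^{-1}(r_1-r_2)\mathbf e_2$, whose norm is at most $5\sqrt2\,T\le a$. So every choice of $f_{\mathbf z}$ has these residuals. Its values on type 2 are not clipped, and therefore $\mathcal E(\bar f_{\mathbf z})\ge p_2r_2^2\ge\Gamma^2\delta^2/108$. By (10), on $\mathcal B$,

$$\mathcal E(\bar f_{\mathbf z})-\mathcal E(f_{\mathcal H})\ge\frac{\Gamma^2\delta^2}{216}\ge c\min\Big\{1,\frac{a^2\tau\ln(1/\eta)}m\Big\}.$$

*Step 4 (the probability of $\mathcal B$):* In the first $\lceil3m/4\rceil$ steps, the count of each of types 1 and 2 has mean at least $0.36m$. The covariance of its indicators at lag $t$ is at most $(1-p)^t/4$, so its variance is at most $m/(2p)\le2m\tau/3$. By Chebyshev's inequality, both counts are at least $m/4$ with probability at least $1/2$.

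Independently of these steps, the next $\lceil m/8\rceil$ steps contain a fresh draw of type 3 with probability at least

$$1-e^{-mpp_3/8}\ge1-e^{-j/2304}\ge1/2400 .$$

After the first such draw, no new draw occurs for $\tau j$ steps with conditional probability $4^{-j}\ge\sqrt\eta$. All these steps lie within the sample, because $\tau j\le m/4000$ and $m\geq 4000$. Thus $\mathcal B$ has probability at least $\sqrt\eta/4800\ge\eta$, which proves (ii). ∎
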